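# A Distributed Proximal Algorithm for Coupled Inequality Constraints with Optimal Logarithmic Dependence on Problem Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that minimize a sum of nonsmooth convex functions of $n$ variables under $m$ coupled inequality constraints, over a time-varying directed network. Li, Feng and Xie obtained an $O(1/\sqrt k)$ rate for the running Lagrangian error after $k$ communication rounds. We give a proximal algorithm whose normalized objective excess, largest constraint violation and largest disagreement are $O(\ell/k)$, where $\ell=\ln(N(n+m)\min\{k,\kappa\})$ and $\kappa$ measures the Lagrange multipliers. The hidden constant depends only on the network. The bound allows private feasible sets and needs no constraint qualification. Under Slater's condition $\kappa$ is finite and the iterates converge to a saddle point. We also prove that, in high dimension, the logarithm and the factor $1/k$ are jointly necessary, even for randomized algorithms with unlimited local computation and superpolynomially long messages.

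## I. Introduction

In many problems of resource allocation, estimation and learning, the cost and the constraints are sums of terms held by different agents. Distributed methods for such problems either combine local steps with averaging [2], or enforce agreement through multipliers. Li, Feng and Xie [1] proposed a method of the first kind, the distributed proximal primal-dual (DPPD) algorithm. Their main theorem asserts that its iterates converge and that its running Lagrangian error is $O(1/\sqrt k)$. They asked for an $O(1/k)$ rate and for an extension to private feasible sets.

The exponent $1/k$ is now known in several settings. It holds for coupled constraints on fixed graphs [3], [4]. On time-varying graphs, it holds per iteration for smooth constraints when each iteration uses a growing number of rounds [5], and for the dual error when the costs are strongly convex [6]. Without functional constraints, Kovalev et al. [7] obtained error $O(\chi MR/k)$, where $\chi$ describes the network, $M$ is a Euclidean Lipschitz constant and $R$ is a Euclidean radius. Saddle-point problems are treated in [8].

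These bounds grow polynomially with the size of the problem. For functions that are 1-Lipschitz in the maximum norm on $[-1,1]^n$, the product $MR$ can be $\sqrt n$. A factor $\sqrt m$ appears in the same way when each of $m$ resource constraints must be met to a given accuracy. Exponential-potential methods depend only logarithmically on $m$, but converge like $1/\sqrt k$ [9]. Area convexity [10], [11] gives both $1/k$ and a logarithm for centralized bilinear box-simplex games. We know of no published result of this kind for general convex functions held by separate agents.

On the negative side, the $\Omega(1/k)$ bounds of [7], [12] restrict iterates to certain linear spans and contain no logarithm. Round lower bounds for exact disjointness of planar convex sets appear in [13].

The contributions of this paper are the following.

1. We prove a rate $O(\ell/k)$ in which the dimension, the number of constraints and the size of the multipliers occur only inside one logarithm. Private feasible sets are allowed, and no bound on the dual set is computed. Without Slater's condition the rate is still $O(\ln k/k)$.
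2. We prove a lower bound for all algorithms with bounded message length. In high dimension it matches our upper bound up to a constant factor, including the logarithm and the network parameters.
3. Under Slater's condition our iterates converge to a saddle point. We show by an example that the corresponding assertion for DPPD in [1] fails in general.

Section II states the problem, Section III gives the results, Section IV contains the example, and Section V concludes. Proofs are in the Appendix.

*Notations:* Let $[N]=\{1,\dots,N\}$, and let $[\cdot]_+$ be the positive part. For vectors and arrays, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\langle\cdot,\cdot\rangle$ run over all entries. Products, quotients, absolute values, logarithms and inequalities are entrywise, except that the mixing matrices $A_k,P,P'$ act by matrix multiplication. For $\rho>0$, put $\|z\|_\rho^2=\langle\rho z,z\rangle$. The letter $C$ denotes absolute constants.

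## II. Preliminaries and Problem Statement

### A. Convex Optimization

Let $F$ be convex and let $Z$ be compact and convex. If $z$ minimizes $F+\langle\lambda,\cdot\rangle+\frac12\|\cdot-y\|_\rho^2$ over $Z$, its optimality condition reads

$$F(z)-F(z^\dagger)\le\langle\lambda',z^\dagger-z\rangle\quad\forall z^\dagger\in Z,\qquad \lambda':=\lambda+\rho(z-y).\tag{1}$$

As in [1], local proximal problems are assumed to be solved exactly.

### B. Problem Statement

There are $N\ge2$ agents. Agent $i$ knows $f_i:\mathbb R^n\to\mathbb R$, $g_i:\mathbb R^n\to\mathbb R^m$ and $X_i\subset\mathbb R^n$. With $X=\bigcap_iX_i$, the problem is

$$\min_{x\in X}\ f(x):=\sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad g(x):=\sum_{i=1}^Ng_i(x)\le0.\tag{2}$$

The problem of [1] is the case $X_i=X_0$ for all $i$. In round $k$, agent $i$ hears agent $j$ when the $(i,j)$ entry of a matrix $A_k$ is positive.

**Assumption 1 (Network).** Each $A_k$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $a>0$. The union of the graphs of any $Q$ consecutive rounds is strongly connected.

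**Assumption 2 (Convexity).** The functions $f_i$ and $g_{il}$ are convex, the sets $X_i$ are compact and convex, and (2) is feasible.

**Assumption 3 (Slater Condition).** Some $\check x\in\bigcap_i\operatorname{relint}X_i$ satisfies $g(\check x)<0$.

Choose $D,E,S>0$ such that, on $X_i$, we have $\|x\|_\infty\le D$, $|f_i|\le E$ and $|g_{il}|\le E$, and all subgradients of $f_i$ and $g_{il}$ have $\ell_1$ norm at most $S$. The algorithm uses $D$ and $E$, but not $S$.

Put $L_i(x,\mu)=f_i(x)+\mu^\top g_i(x)$, $L=\sum_iL_i$ and $q(\mu)=\min_XL(\cdot,\mu)$. Let $f^*$ be the optimal value, and let $X^*$ and $U^*$ be the primal and dual solution sets. The errors of local decisions $x_1,\dots,x_N$ are

$$\varepsilon_f=\frac{\sum_if_i(x_i)-f^*}{NE},\qquad \varepsilon_g=\frac{\|[\sum_ig_i(x_i)]_+\|_\infty}{NE},\qquad \varepsilon_c=\max_{i,j}\frac{\|x_i-x_j\|_\infty}{D}.$$

Fix $x^*\in X^*$. Under Assumption 3, the multiplier theorem and the subdifferential sum rule [14, Theorems 28.2 and 23.8] give $\mu^*\in U^*$ and vectors $v_i^*$ with $\sum_iv_i^*=0$, such that $x^*$ minimizes $L_i(\cdot,\mu^*)+\langle v_i^*,\cdot\rangle$ over $X_i$. For any such choice, set

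$$\kappa=1+\|\mu^*\|_1+\frac{D}{3NE}\sum_i\|v_i^*\|_1.$$

If Assumption 3 fails, set $\kappa=\infty$.

When $X_i=X_0$, take subgradients $s_i$ of $L_i(\cdot,\mu^*)$ at $x^*$ whose mean $\bar s$ is such that $-\bar s$ is normal to $X_0$ at $x^*$. The choice $v_i^*=\bar s-s_i$ gives $\kappa\le(1+\|\mu^*\|_1)(1+SD/E)$.

## III. Main Results

### A. Distributed Algorithm and Convergence Analysis

Divide $x$ by $D$ and all functions by $3E$. This changes neither the three errors nor $\kappa$. The algorithm and its analysis are written in these units, so $D=1$ and $E=1/3$.

Let $\nu=n+m$. We use $N\times\nu$ arrays whose row $i$ is stored by agent $i$. Define

$$Z_i=\{(x_i,w_i):x_i\in X_i,\ g_i(x_i)\le w_i\le\mathbf 1\},\qquad Z=\prod_iZ_i,\qquad F(z)=\sum_if_i(x_i).$$

Let $V$ be the space of arrays whose first $n$ columns are constant and whose last $m$ columns have zero sum. In $V^\perp$ the two roles are exchanged.

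For $x\in X$, let $y(x)\in V$ have rows $(x,\ g_i(x)-g(x)/N)$. The entries of $y(x)$, and of every $z\in Z$, lie in $[-1,1]$. If $x$ is feasible, then $y(x)\in Z$. Hence (2) is equivalent to minimizing $F$ over $Z\cap V$.

The algorithm keeps one penalty for each entry, and doubles it when the corresponding multiplier becomes large relative to it.

**Algorithm 1 (Proximal method with penalty doubling).**

*Initialization:* $y_0=\lambda_0=e_0=0$, and every entry of $\rho_0$ is $1/\nu$.

*Cycle $t=0,1,\dots$:*

1. Each agent computes
$$z_{i,t}=(x_{i,t},w_{i,t})=\arg\min_{z=(x,w)\in Z_i}\Big\{f_i(x)+\langle\lambda_{i,t},z\rangle+\tfrac12\|z-y_{i,t}\|_{\rho_{i,t}}^2\Big\}.$$
Put $c_t=z_t-y_t+e_t$.
2. The agents compute an array $h_t$ with identical rows and a remainder $e_{t+1}$, as specified below.
3. Put $(\xi_t,b_t)=(h_t,\ c_t-h_t-e_{t+1})$ in the first $n$ columns, and $(\xi_t,b_t)=(c_t-h_t-e_{t+1},\ h_t)$ in the last $m$. Set
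$$y_{t+1}=y_t+\xi_t,\qquad\lambda_{t+1}=\lambda_t+\rho_tb_t.$$
4. Let $u_t$ equal $\rho_t$ where $|\lambda_{t+1}|>20\rho_t$, and zero elsewhere. Set
$$\rho_{t+1}=\rho_t+u_t+P'u_t.$$

The minimization over $w$ in Step 1 is an explicit clipping, so a cycle costs each agent one strongly convex minimization over $X_i$. There are two ways to carry out Steps 2 and 4.

*Averaging implementation.* Let $\tau$ be such that every product of $\tau$ consecutive matrices $A_k$ has entries in $[0.99/N,\,1.01/N]$. Under Assumption 1, every $Q$ rounds of averaging multiply the squared Euclidean distance from the mean by at most $1-a/(2N^2)$ [15]. Thus $\tau=Q\lceil4N^2\ln(100N)/a\rceil$ always suffices.

In $\tau$ rounds the agents compute $P(\rho_tc_t)$ and $P\rho_t$, where $P$ is such a product. In $\tau$ rounds of max-consensus they then obtain

$$(h_t)_{il}=\max_j\frac{(P(\rho_tc_t))_{jl}}{(P\rho_t)_{jl}},\qquad e_{t+1}=\frac{P(\rho_tc_t)-(P\rho_t)h_t}{\rho_t}.\tag{3}$$

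Max-consensus finishes in this time because the products have positive entries. Another $\tau$ rounds of averaging give $P'u_t$. A cycle takes $3\tau$ rounds, and a message contains at most $2(n+m)$ numbers. Averaging and max-consensus are also the two primitives used in [1].

*Relay implementation.* Form $\tilde c_t$ from $c_t$ by zeroing the entries with $\nu\rho_tc_t^2\le1/(64(t+1)^2)$ and truncating the others to four significant binary digits. The agents relay the labelled rows of $\tilde c_t$, which reach everyone within $(N-1)Q$ rounds.

In each column, let $h_t$ be the $\rho_t$-weighted mean of $\tilde c_t$. Put $e_{t+1}=c_t-\tilde c_t$, and let $P'$ be exact averaging. The arrays $\lambda_t$ and $\rho_t$ depend only on relayed data, so every agent can compute them. Since $\nu\rho_t\le3^t$, and $\|c_t\|_\infty\le8$ by Lemma 1, each relayed entry takes $O(\log(t+2))$ bits.

The first result shows that the accumulated residual is only logarithmic in the penalties.

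**Lemma 1.** *Under Assumptions 1–2, both implementations satisfy $y_t\in V$, $\lambda_t\in V^\perp$, $\|e_t\|_\infty\le1$, $\|y_t\|_\infty\le6$, and*

$$\|e_{t+1}\|_{\rho_t}^2\le\tfrac1{64}\big(\|c_t\|_{\rho_t}^2+N(t+1)^{-2}\big).\tag{4}$$

*Moreover, $r_T:=\sum_{t<T}(z_t-y_{t+1})$ satisfies*

$$|r_T|\le26\big(1+\ln(\nu\rho_T)\big).\tag{5}$$

*Proof.* See Appendix A.

Put $\lambda_t'=\lambda_t+\rho_t(z_t-y_t)$, and let $\mu_{i,t}$ be the positive part of the last $m$ entries of row $i$ of $\lambda_t'$. After $T$ cycles, agent $i$ reports

$$\hat x_{i,T}=\frac1T\sum_{t<T}x_{i,t}\in X_i,\qquad\hat\mu_{i,T}=\frac1T\sum_{t<T}\mu_{i,t}.$$

Let $\bar x_T$ and $\bar\mu_T$ be the means of these vectors over the agents.

**Theorem 1.** *Let Assumptions 1–2 hold, and put $\ell_T=\ln\big(N(n+m)\min\{T,\kappa\}\big)$. Both implementations have the following properties.*

*(i) For every $T\ge1$, the decisions $\hat x_{i,T}$ satisfy*

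$$\varepsilon_f\le\frac6T,\qquad\max\{\varepsilon_g,\varepsilon_c\}\le\frac{C\ell_T}{T}.\tag{6}$$

*(ii) Under Assumption 3, all $x_{i,t}$ converge to one point of $X^*$ and all $\mu_{i,t}$ converge to one point of $U^*$. Moreover,*

$$|\varepsilon_f|\le\frac{C\kappa\ell_T}{T},\qquad0\le f^*-q(\bar\mu_T)\le\frac{CNE\kappa\ell_T}{T}.\tag{7}$$

*(iii) If in addition $X_i=X_0$ for all $i$, then every agent satisfies*

$$|f(\hat x_{i,T})-f^*|+\|[g(\hat x_{i,T})]_+\|_\infty\le\frac{CN(E\kappa+SD)\ell_T}{T},$$

*and $|L(\bar x_T,\bar\mu_T)-f^*|=O(1/T)$.*

*Proof.* See Appendix B.

**Remark 1.** After $k$ rounds, $T=\lfloor k/(3\tau)\rfloor$ or $T=\lfloor k/((N-1)Q)\rfloor$. Under the assumptions of [1], the Lagrangian error of the reported sequence is therefore $O(1/k)$. Its running average, which is the criterion of [1], is $O(\ln k/k)$. In exchange, the local problem contains an augmented Lagrangian term, and the agents must know $D$, $E$ and the cycle length.

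**Remark 2.** Suppose each agent has a separate variable $x_i\in X_i$, so that only $\sum_ig_i(x_i)\le0$ couples the agents. Delete the first $n$ columns of all arrays, and in Step 1 apply the linear and quadratic terms to $w$ alone. Inequality (1) still holds, so the proof of (i) is unchanged. It gives $\varepsilon_f\le6/T$ and

$$\varepsilon_g\le\frac CT\ln\big(Nm\min\{T,\,1+\|\mu^*\|_1\}\big).$$

No local dimension, diameter or Lipschitz constant appears.

**Remark 3.** With fixed penalties and exact averaging, Algorithm 1 is Spingarn's method of partial inverses [16]. Carrying $e_t$ forward is error feedback, which [7] also uses on time-varying networks. Penalties adapted by agent or by constraint are studied in [17], [18]. Weighting a quadratic by dual variables is central to [10], and increasing weights are used for $\ell_\infty$ regression in [19]. The new step is that doubling a penalty releases enough of the Lyapunov function to pay for itself, which leads to (5) and (10).

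### B. Lower Bound on the Convergence Rate

A *$B$-bit algorithm* sends a string of $B$ bits along each edge in each round. It is otherwise unrestricted. Agents know their own data completely, know the graph sequence, may share randomness, and may perform any computation.

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m=2n$, $N\ge2$, $NB\le2^{n^{1/8}}$ and $1\le k\le NQn^{1/8}$. There are a graph sequence and a distribution on problems satisfying Assumptions 1–3, with $a=1/3$, $X_i=[-1,1]^n$, $D=S=\kappa=1$ and $E=2$, such that the outputs of any $B$-bit algorithm after $k$ rounds satisfy*

$$\varepsilon_f+\min\{\varepsilon_g,\varepsilon_c\}\ \ge\ c_0\min\Big\{1,\frac{NQ\ln n}{k}\Big\}$$

*with probability at least $1/2$.*

*Proof.* See Appendix C.

**Remark 4.** If $N$ is polynomial in $n$, the relay implementation has messages of polynomial length, and (6) gives error $O(NQ\ln n/k)$. The optimal error in the range of Theorem 2 is therefore

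$$\Theta\big(\min\{1,\ NQ\ln(n+m)/k\}\big).$$

The bound for the averaging implementation is larger by a factor $O(\tau/(NQ))$.

The lower bound on $\varepsilon_f+\varepsilon_g$ does not ask the agents to agree. It thus applies to the same data with separate variables, so the factor $\ln m$ in Remark 2 is necessary. Likewise, the bound on $\varepsilon_f+\varepsilon_c$ shows that $\ln n$ is necessary without functional constraints.

## IV. An Example

This example shows that DPPD does not have the convergence property in Theorem 1(ii). Take $X_0=[-1,1]$, $f_i(x)=-x$, $g_i(x)=x$ and the dual set $U=[0,2]$. Slater's condition holds, and the only saddle point is $(0,1)$.

Start all agents at $(x,\mu)=(0.1,1)$, and use any nonincreasing stepsizes $\alpha_k\in(0,1]$. The agents remain identical. With $\eta=\mu-1$, and without its projections, DPPD reads

$$x_{k+1}=x_k-\alpha_k\eta_k,\qquad\eta_{k+1}=\eta_k+\alpha_kx_{k+1}.$$

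Let $H_\alpha=x^2+\eta^2-\alpha x\eta$. Substitution shows that step $k$ preserves $H_{\alpha_k}$. For $\alpha\in[0,1]$ we have $H_\alpha\ge|x\eta|$, so $|\partial_\alpha\ln H_\alpha|\le1$. The stepsizes have total variation at most one. Hence $H_{\alpha_k}(x_k,\eta_k)\in[0.01/3,\,0.03]$, and

$$0.002\le x_k^2+\eta_k^2\le0.06\qquad\text{for all }k.$$

The projections are therefore never active, and the iterates stay away from the saddle point.

The proof in [1] uses the claim that $L(x,\mu^*)-L(x^*,\mu)$ vanishes only at saddle points. Here it vanishes identically. The rate assertion of [1] is not affected.

## V. Conclusion

Penalty doubling gives a $1/k$ rate for coupled convex problems on time-varying digraphs, with only logarithmic dependence on dimension, number of constraints and multiplier size. It also handles private feasible sets. The rate is optimal in the high-dimensional range of Theorem 2. We do not claim optimality for longer horizons, or for the network factor of the averaging implementation.

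## Appendix

### A. Proof of Lemma 1

We omit the index $t$ and mark the next value by $+$.

*Subspaces.* Every column of $\rho(c-h-e^+)$ has zero sum. This follows from (3) and the column stochasticity of $P$ in the averaging implementation, and from the definition of $h$ in the relay implementation.

Suppose that $y\in V$, $\lambda\in V^\perp$, and the last $m$ columns of $\rho$ are constant. Then $\xi\in V$ and $\rho b\in V^\perp$. The last $m$ columns of $u$, and hence of $\rho^+$, are constant as well. All three properties follow by induction.

*Remainder.* We prove (4) together with

$$\|e^+\|_\infty\le\tfrac18\max\{1,\|c\|_\infty\}.\tag{8}$$

For the relay implementation, both follow from the rounding rule and $\nu\rho\ge1$.

For the averaging implementation, fix a column, put $\delta=0.01$, and denote column means by bars. Step 4 raises $\bar\rho$ by $2\bar u$ and each $\rho_i$ by at least $(1-\delta)\bar u$. Thus $\rho_i\ge\bar\rho/3$ at all times.

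Let $\sigma=\sum_j\rho_j|c_j|/\sum_j\rho_j$. Each ratio in (3) is a weighted mean of the $c_j$. Its weights differ from $\rho_j/\sum_{j'}\rho_{j'}$ by a relative amount of at most $2\delta/(1-\delta)$. Two ratios therefore differ by at most $4\delta\sigma/(1-\delta)$, and

$$|e_i^+|\le\frac{(P\rho)_i}{\rho_i}\cdot\frac{4\delta\sigma}{1-\delta}\le\frac{12\delta(1+\delta)}{1-\delta}\,\sigma\le\frac\sigma8.$$

This gives (8). Jensen's inequality gives (4).

*Boundedness.* By Step 3,

$$y^++b=z+e-e^+.$$

In each column, one of $y^+$ and $b$ is constant and the other has $\rho$-weighted mean zero. The constant one is thus the weighted mean of the right side, and both have maximum norm at most $2\|z+e-e^+\|_\infty$.

If $\|e\|_\infty\le1$ and $\|y\|_\infty\le6$, then $\|c\|_\infty\le8$, and (8) gives $\|e^+\|_\infty\le1$. Hence $\|y^+\|_\infty\le6$ and $\|b\|_\infty\le6$, which closes the induction.

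*Residual.* If $|\lambda|\le20\rho$, then $|\lambda^+|\le26\rho$. Wherever $|\lambda^+|>20\rho$, the penalty at least doubles. Thus $|\lambda^+|\le20\rho^+$, and both bounds hold at all times. Summation by parts gives

$$r_T=e_T+\sum_{t<T}\frac{\lambda_{t+1}-\lambda_t}{\rho_t}=e_T+\frac{\lambda_T}{\rho_T}+\sum_{t<T}\frac{\lambda_{t+1}}{\rho_t}\Big(1-\frac{\rho_t}{\rho_{t+1}}\Big).$$

Since $0\le1-\rho_t/\rho_{t+1}\le\ln(\rho_{t+1}/\rho_t)$, we obtain $|r_T|\le21+26\ln(\nu\rho_T)$. ∎

### B. Proof of Theorem 1

For $y^\circ\in V$ and $\lambda^\circ\in V^\perp$, define

$$\Psi_t(\rho)=\frac12\Big\|y_t+e_t-y^\circ+\frac{\lambda_t-\lambda^\circ}{\rho}\Big\|_\rho^2+2\|e_t\|_\rho^2.$$

*Step 1: One cycle at fixed penalties.* Put $d_t=z_t-y_t$, and take all norms with weight $\rho_t$. Since $\xi_t+b_t+e_{t+1}-e_t=d_t$, the array inside the first norm increases by exactly $d_t$.

Because $\langle\lambda_t-\lambda^\circ,y_t-y^\circ\rangle=0$,

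$$\langle\lambda_t'-\lambda^\circ,z_t-y^\circ\rangle=\langle\lambda_t-\lambda^\circ,d_t\rangle+\langle\rho_td_t,y_t-y^\circ\rangle+\|d_t\|^2.$$

The first term of $\Psi$ therefore changes by

$$\langle\lambda_t'-\lambda^\circ,z_t-y^\circ\rangle-\tfrac12\|d_t\|^2+\langle\rho_td_t,e_t\rangle.$$

Apply $\langle\rho_td_t,e_t\rangle\le\frac14\|d_t\|^2+\|e_t\|^2$, then (4) with $\|c_t\|^2\le2\|d_t\|^2+2\|e_t\|^2$. This yields

$$\Psi_{t+1}(\rho_t)\le\Psi_t(\rho_t)+\langle\lambda_t'-\lambda^\circ,z_t-y^\circ\rangle-\frac{\|d_t\|^2+\|e_t\|^2}{8}+\frac{N}{32(t+1)^2}.\tag{9}$$

*Step 2: Changing the penalties.* Let $\lambda^\circ=0$ and $\|y^\circ\|_\infty\le1$. One entry contributes

$$\rho\big[\tfrac12(y+e-y^\circ)^2+2e^2+1\big]+\lambda(y+e-y^\circ)+\frac{\lambda^2}{2\rho}$$

to $\Psi_{t+1}(\rho)+\|\rho\|_1$, where $y,e,\lambda$ are taken at time $t+1$. By Lemma 1, the bracket is at most $35$.

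Replace $\rho_t$ by $\rho_{t+1}$. The penalties grow by $2\|u_t\|_1$ in total, so the first terms grow by at most $70\|u_t\|_1$. The middle terms do not change, and the last terms do not increase. At an entry with $u_t>0$, the last term falls by at least $\lambda_{t+1}^2/(4\rho_t)\ge100u_t$. Hence

$$\Psi_{t+1}(\rho_{t+1})+\|\rho_{t+1}\|_1\le\Psi_{t+1}(\rho_t)+\|\rho_t\|_1.$$

Initially $\Psi_0(\rho_0)+\|\rho_0\|_1\le3N/2$. Summing with (9) gives, for every $x\in X$,

$$\|\rho_T\|_1+\sum_{t<T}\langle\lambda_t',y(x)-z_t\rangle\le2N.\tag{10}$$

Taking $x=x^*$ and using (1), we get

$$\|\rho_T\|_1+\sum_{t<T}\big(F(z_t)-f^*\big)\le2N.\tag{11}$$

*Step 3: Proof of (i).* Let $R=\nu\|\rho_T\|_1\ge1$. Since $f^*-F(z_t)\le2N/3$, inequality (11) gives $R\le3N\nu T$.

Under Assumption 3, let $\lambda^*\in V^\perp$ have rows $(v_i^*,\mu^*)$. Then $\|\lambda^*\|_1=N(\kappa-1)$, and every $z\in Z$ satisfies

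$$F(z)+\langle\lambda^*,z\rangle\ge\sum_i\big(L_i(x_i,\mu^*)+\langle v_i^*,x_i\rangle\big)\ge f^*.\tag{12}$$

As $y_{t+1}\in V$, it follows from (5) that

$$\sum_{t<T}\big(f^*-F(z_t)\big)\le\langle\lambda^*,r_T\rangle\le26N(\kappa-1)(1+\ln R).\tag{13}$$

With (11), this gives $R\le26N\nu\kappa(1+\ln R)\le52N\nu\kappa\sqrt R$. In all cases, therefore,

$$R\le\big(52N\nu\min\{T,\kappa\}\big)^2,\qquad\|r_T\|_\infty\le C\ell_T.$$

The average $\hat z_T=T^{-1}\sum_{t<T}z_t$ lies in $Z$, and $\hat z_T-r_T/T$ lies in $V$. The first $n$ columns give $\varepsilon_c\le2\|r_T\|_\infty/T$. The last $m$ columns give $\varepsilon_g\le3\|r_T\|_\infty/T$. Convexity and (11) give $\varepsilon_f\le6/T$.

*Step 4: Proof of (7).* Applying (12) to $\hat z_T$ gives $F(\hat z_T)-f^*\ge-\langle\lambda^*,r_T\rangle/T$. This proves the first bound.

For the second, fix $x\in X$ and $t$. Define $z^\dagger\in Z$ with rows $(x,w_i^\dagger)$, where $w_{il}^\dagger=g_{il}(x)$ if the corresponding entry of $\lambda_t'$ is nonnegative, and $w_{il}^\dagger=1$ otherwise. Then

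$$\langle\lambda_t',z^\dagger-y(x)\rangle\le\frac1N\sum_i\mu_{i,t}^\top g(x).$$

By (1),

$$F(z_t)-L\Big(x,\frac1N\sum_i\mu_{i,t}\Big)\le\langle\lambda_t',y(x)-z_t\rangle.$$

Average over $t$, use (10) and (13), and minimize $L(x,\bar\mu_T)$ over $x\in X$. This gives the upper bound on $f^*-q(\bar\mu_T)$. The lower bound is weak duality.

*Step 5: Convergence.* Under Assumption 3 the penalties are bounded. Each change raises $\|\rho_t\|_1$ by at least $1/\nu$, so $\rho_t$ eventually equals a fixed array $\rho$.

Call $(y^\circ,\lambda^\circ)\in(Z\cap V)\times V^\perp$ an *optimal pair* if $y^\circ$ minimizes $F+\langle\lambda^\circ,\cdot\rangle$ over $Z$. By (12), $(y(x^*),\lambda^*)$ is such a pair. For every optimal pair, (1) gives $\langle\lambda_t'-\lambda^\circ,z_t-y^\circ\rangle\le0$. Then (9) shows that $\Psi_t(\rho)$ converges and that $d_t,e_t\to0$.

Orthogonality gives

$$\Big\|y_t-y^\circ+\frac{\lambda_t-\lambda^\circ}{\rho}\Big\|_\rho^2=\|y_t-y^\circ\|_\rho^2+\|\lambda_t-\lambda^\circ\|_{1/\rho}^2,$$

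so $(y_t,\lambda_t)$ is bounded. Passing to the limit in (1) shows that any cluster point $(y^\infty,\lambda^\infty)$ is an optimal pair. For this pair, $\Psi_t(\rho)$ tends to zero along a subsequence, and hence along the whole sequence. Thus $z_t\to y^\infty$ and $\lambda_t'\to\lambda^\infty$.

The array $y^\infty$ minimizes $F$ over $Z\cap V$, so its common $x$-part belongs to $X^*$. Let $\mu^\infty$ be the common last $m$ entries of the rows of $\lambda^\infty$.

The point $y(x^*)$ also minimizes $F+\langle\lambda^\infty,\cdot\rangle$ over $Z$, with value $f^*$. Its $w$-entries are at most $2/3$ and can be increased within $Z$, so $\mu^\infty\ge0$. Testing with the rows $(x,g_i(x))$ gives $L(x,\mu^\infty)\ge f^*$ for all $x\in X$. Hence $\mu^\infty\in U^*$ and $\mu_{i,t}\to\mu^\infty$.

*Step 6: Proof of (iii).* Let $x$ be $\hat x_{i,T}$ or $\bar x_T$. Replacing every $\hat x_{j,T}$ by $x$ changes the total cost, and each total constraint value, by at most $NSD\varepsilon_c$. The displayed bound in (iii) follows from (6) and (7), and it holds for $\bar x_T$ too. Finally,

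$$q(\bar\mu_T)\le L(\bar x_T,\bar\mu_T)\le f(\bar x_T)+\|\bar\mu_T\|_1\|[g(\bar x_T)]_+\|_\infty,$$

and $\bar\mu_T$ is bounded by Step 5. ∎

### C. Proof of Theorem 2

We encode pointer chasing in two convex sets. Step 1 is a version of the round-elimination arguments of [20], [21]. Step 2 randomizes the classical martingale showing that martingale differences in $L^1$ are not unconditional; see [23]. Step 4 uses a standard simulation along a path, as in [22].

Let $J$ be the least odd integer with $J\ge4k/(NQ)$. Let $s$ be the largest even integer with $s\le\frac14\log_2n$. Put

$$G=\Big\lceil\frac{J+1}{s}\Big\rceil,\quad K=Gs,\quad\theta=\frac1{5K},\quad\epsilon=\frac1{25G},\quad M=2^{\lceil2n^{1/8}\rceil}.$$

For large $n$, we have $J+1\le K\le5n^{1/8}$ and $G2^{3s}\le n$.

*Step 1: Pointer chasing.* Let $\pi_1,\dots,\pi_K:[M]\to[M]$ be independent uniformly random maps. Alice knows those with odd index and Bob those with even index. Put $p_0=1$ and $p_j=\pi_j(p_{j-1})$. In each of $J$ phases, the players simultaneously send $NB$ bits each.

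We claim that Alice then guesses $p_{J+1}$ with probability at most $1/2$. By fixing the random seeds, we may assume that the players are deterministic.

Let $\mathcal H_j$ consist of the messages of the first $j$ phases and $p_1,\dots,p_j$. Each item is a function of one player's input and of earlier items. The two inputs are therefore independent given $\mathcal H_j$. Let $\delta_j$ be the expected total variation distance between the law of $p_{j+1}$ given $\mathcal H_j$ and the uniform law. Then $\delta_0=0$.

For $j<J$, let $\mathcal H'$ consist of $\mathcal H_j$ and the message sent in phase $j+1$ by the owner of $\pi_{j+2}$. Conditional independence has two consequences:

- $\pi_{j+2}$ has the same law given $\mathcal H_{j+1}$ as given $\mathcal H'$;
- $p_{j+1}$ has the same law given $\mathcal H'$ as given $\mathcal H_j$.

Let $\Delta(p)\in[0,1]$ be the distance from uniform of the law of $\pi_{j+2}(p)$ given $\mathcal H'$. Then

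$$\delta_{j+1}=\mathbb E\,\Delta(p_{j+1})\le\delta_j+\frac1M\sum_p\mathbb E\,\Delta(p).$$

The values $\pi_{j+2}(p)$ are independent. Their mutual informations with $\mathcal H'$ thus sum to at most the entropy of $\mathcal H'$, which is at most $J(2NB+\log_2M)$. Pinsker's and Jensen's inequalities give

$$\delta_{j+1}\le\delta_j+\sqrt{J(2NB+\log_2M)/M}.$$

Since $J+1$ is even, $p_{J+1}$ is independent of Alice's input given $\mathcal H_J$. Her success probability is at most $1/M+\delta_J$, which tends to zero as $n\to\infty$, uniformly in the other parameters. This proves the claim.

*Step 2: Linear functionals on a block.* Take a block $I_\emptyset$ of $2^{3s}$ coordinates. For each nonempty word $\omega$ over $[M]$ of length at most $s$, let $\omega^-$ be $\omega$ without its last letter. Choose $I_\omega$ as a uniformly random half of $I_{\omega^-}$, using independent randomness for each word. Let $\psi_\omega(x)$ be the mean of $x$ over $I_\omega$, and define

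$$\varphi_\omega=\tfrac32(-1)^{|\omega|}(\psi_\omega-\psi_{\omega^-}).$$

Let $v$ be a word of length $s$, with prefixes $v_0,\dots,v_s$. Let $x^v$ equal $(-1)^j$ on $I_{v_j}\setminus I_{v_{j+1}}$ for $j<s$, and $1/3$ on $I_v$. Backward induction gives $\psi_{v_j}(x^v)=(-1)^j/3$. Hence $\varphi_{v_j}(x^v)=1$ for $1\le j\le s$.

Suppose $\omega$ is not a prefix of $v$. Given $I_{\omega^-}$ and the sets along $v$, the set $I_\omega$ is still a uniformly random half, of size at least $4^s$. Hoeffding's inequality for sampling without replacement [24] states that the mean of $b$ samples from a population in $[-1,1]$ deviates from the population mean by more than $u$ with probability at most $2\exp(-bu^2/2)$. Therefore

$$\Pr\big(|\varphi_\omega(x^v)|>\theta\big)\le2\exp\big(-\tfrac29\,4^s\theta^2\big)=\exp\big(-\Omega(n^{1/4})\big).$$

There are at most $2M^{2s}=\exp(O(n^{1/8}\ln n))$ pairs $(v,\omega)$. For large $n$ we can thus fix the sets so that $|\varphi_\omega(x^v)|\le\theta$ whenever $\omega$ is not a prefix of $v$.

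*Step 3: Two convex sets.* Place copies of this block on $G$ disjoint groups of coordinates of $\mathbb R^n$. For $\gamma\in[G]$ and $i\in[s]$, the *nodes of level* $(\gamma-1)s+i$ are the words of length $i$ in block $\gamma$. Level $0$ has a single node $\omega_0$, with last letter $1$ and $\varphi_{\omega_0}\equiv1$.

Let $\omega$ be a node of level $j-1$ with last letter $p$. Its successor $\omega^+$ is obtained by appending $\pi_j(p)$. If level $j$ starts a new block, $\omega^+$ is instead the one-letter word $\pi_j(p)$ in that block. Following successors from $\omega_0$ gives a path $\omega_1,\dots,\omega_K$, and $\omega_j$ ends in $p_j$.

Let $\mathcal C_1$ consist of the points $x\in[-1,1]^n$ that satisfy

$$\varphi_\omega(x)+\varphi_{\omega'}(x)\le1+\theta\tag{14}$$

for all distinct nodes $\omega,\omega'$ of equal level, and

$$1-\varphi_{\omega^+}(x)\le(1+3\theta)\big(1-\varphi_\omega(x)\big)\tag{15}$$

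whenever $\omega^+$ has odd level. Define $\mathcal C_2$ in the same way with even levels. Both sets are compact and convex. Alice knows $\mathcal C_1$ and Bob knows $\mathcal C_2$.

The sets intersect. In each block take $x^v$, where $v$ is the last node of the path in that block, and set unused coordinates to zero. Then $\varphi_\omega=1$ on the path and $|\varphi_\omega|\le\theta$ off it. This gives (14), and it gives (15) on the path. Off the path, (15) follows from $(1+3\theta)(1-\theta)\ge1+\theta$.

Now suppose that $x'\in\mathcal C_1$, $x''\in\mathcal C_2$ and $\|x'-x''\|_\infty\le\epsilon$. Let $\zeta_j$ be the value of $1-\varphi_{\omega_j}$ at $x'$ for odd $j$, and at $x''$ for even $j$. By (15), $\zeta_1\le0$ and

$$\zeta_{j+1}\le(1+3\theta)(\zeta_j+\beta_j),\qquad\beta_j:=(-1)^{j+1}\varphi_{\omega_j}(x'-x'').$$

Since $s$ is even,

$$\beta_j=-\tfrac32\big(\psi_{\omega_j}-\psi_{\omega_j^-}\big)(x'-x'').$$

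These terms telescope within each block, so $|\sum_{i\le j}\beta_i|\le3G\epsilon$ for every $j$. This cancellation produces the logarithm: the error accumulates once per block, although each block carries $s$ pointers. Abel summation with positive decreasing weights gives

$$\zeta_{j+1}\le\sum_{i=1}^j(1+3\theta)^{j+1-i}\beta_i\le(1+3\theta)^K\,3G\epsilon\le6G\epsilon.$$

Thus $\varphi_{\omega_{J+1}}(x'')\ge1-6G\epsilon$. By (14), every other node of level $J+1$ has value at most $\theta+6G\epsilon$ at $x''$.

Each $\varphi_\omega$ is 3-Lipschitz in the maximum norm, and $12G\epsilon+6\epsilon+\theta<1$. At any point within $\epsilon$ of $x''$, the node $\omega_{J+1}$ is therefore the unique maximizer of $\varphi_\omega$ on its level. Any such point determines $p_{J+1}$.

*Step 4: The network and the problem.* In rounds divisible by $Q$, connect the agents by an undirected path with edge weights $1/3$, and put the remaining weight on the diagonal. In all other rounds use the identity matrix. Assumption 1 holds.

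Let $N_1=\lceil N/3\rceil$, and measure distances in the maximum norm. The data are as follows:

- the first $N_1$ agents have $f_i=\operatorname{dist}(\cdot,\mathcal C_1)$ and $\sigma_i=1$;
- the last $N_1$ agents have $f_i=\operatorname{dist}(\cdot,\mathcal C_2)$ and $\sigma_i=-1$;
- the other agents have $f_i=0$ and $\sigma_i=0$.

Put $g_i(x)=\sigma_i(x,-x)-(\epsilon/6)\mathbf 1\in\mathbb R^{2n}$. Then $f^*=0$, the origin is a Slater point, and we may take $\mu^*=0$ and $v_i^*=0$. The constants are as stated in the theorem.

The two outer groups are at distance $h=N-2N_1+1\ge N/4$ along the path. Divide the rounds in which the path is present into phases of $h$ rounds. Then $J$ phases cover the first $k$ rounds.

Alice simulates the first group and Bob the last. In each phase, each player sends the at most $NB$ bits that the innermost agent of that group sends toward the middle. The middle agents have public data, so both players can simulate them from these strings. A string needs $h$ active rounds to reach the other group, and so cannot affect what that group sends during the same phase. Each player's message is therefore determined by that player's input and the earlier phases. This is a protocol of the type in Step 1, and at its end Alice knows the outputs of her group.

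Let $x^A$ and $x^B$ be the mean outputs of the two groups. If

$$\operatorname{dist}(x^A,\mathcal C_1)+\|x^A-x^B\|_\infty+\operatorname{dist}(x^B,\mathcal C_2)\le\epsilon,\tag{16}$$

then Alice recovers $p_{J+1}$ from $x^A$ by Step 3. By Step 1, (16) fails with probability at least $1/2$.

By convexity, the two distances in (16) sum to at most $6\varepsilon_f$. The middle term is at most $\varepsilon_c$, and by the definition of $g_i$ it is also at most $6\varepsilon_g+\epsilon/2$. Whenever (16) fails, therefore,

$$\varepsilon_f+\min\{\varepsilon_g,\varepsilon_c\}>\frac{\epsilon}{12}=\frac1{300G}.$$

Since $G\le C\big(1+k/(NQ\ln n)\big)$, the theorem follows. ∎
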